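# The Cost of Accuracy in Kronecker Product $\ell_p$ Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Diao, Song, Sun and Woodruff showed that regression with a Kronecker product design matrix can be solved to within a factor $1+\epsilon$ without forming the product. Their $\ell_1$ algorithm, like its successors, depends polynomially on $1/\epsilon$. We determine the optimal dependence on $\epsilon$ of the communication needed when each of a fixed number $q\ge2$ of factors is held by a different player and the response vector is sparse and public. For $p=1$ it is $1/\epsilon^2$ if each factor is sketched once, and $1/\epsilon$ with unlimited interaction. For every fixed $p>1$ that is not an even integer, the two answers are $1/\epsilon$ and $1/\sqrt\epsilon$. For even $p$ there is no dependence on $\epsilon$. These bounds are capped at the number $n$ of rows per factor, and are tight up to factors polynomial in the number of columns, the sparsity, the bit length and $\log(n/\epsilon)$. The lower bounds are unconditional, and use perfectly conditioned factors with logarithmically many columns. The same construction shows that, under the Orthogonal Vectors Hypothesis, high-accuracy regression with two factors takes $n^{2-o(1)}$ time for every rational $p\ge1$ that is not an even integer. This is the time needed to form the product.

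## 1 INTRODUCTION

Given a tall matrix $\mathcal A$ and a vector $b$, the $\ell_p$ regression problem asks for an $x$ minimizing $\|\mathcal Ax-b\|_p$. In surface fitting and multidimensional smoothing, the design matrix is a Kronecker product $\mathcal A=A_1\otimes\cdots\otimes A_q$ with $A_i\in\mathbb R^{n\times d_i}$. It has $n^q$ rows and $d=\prod_id_i$ columns, so one wants to work with the factors alone.

For least squares this can be done exactly (Fausett and Fulton, 1994). Diao et al. (2018) brought sketching to the problem, and their main result concerns the more robust case $p=1$. For two factors they find a $(1+\epsilon)$-approximate solution in time $n^{3/2}\operatorname{poly}(d/\epsilon)$, plus an $\operatorname{nnz}(b)$ term pointed out by Diao et al. (2019). The latter paper reached input sparsity time for $1\le p\le2$. Musco et al. (2022) then obtained time $\tilde O(\sum_i\operatorname{nnz}(A_i)+\operatorname{poly}(d/\epsilon))$ for every $p\ge1$. The dependence on $n$ is therefore settled.

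All of these $\ell_1$ algorithms pay polynomially in $1/\epsilon$. Ordinary regression need not, since a cutting plane method converges in a number of steps logarithmic in $1/\epsilon$. The same method is cheap when the rows are spread over several machines, because each machine can compute its own share of a subgradient; see Tsitsiklis and Luo (1987) and Vempala et al. (2020) for this line of work.

Can one exploit the Kronecker structure and also have high accuracy? If not, what is the right power of $1/\epsilon$? Does it help to revisit the factors adaptively, instead of sketching each one once?

### 1.1 Our Contributions

We answer these questions for communication. Suppose each factor belongs to its own player, and $b$ has $s$ nonzero entries known to everyone. Theorems 4.1 and 5.3 give the following costs for fixed $p$ and $q\ge2$, up to factors polynomial in $d$, $s$, the bit length and $\log(n/\epsilon)$.

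| | one round | any number of rounds |
|---|---|---|
| $p=1$ | $\min(n,\epsilon^{-2})$ | $\min(n,\epsilon^{-1})$ |
| $p>1$, not an even integer | $\min(n,\epsilon^{-1})$ | $\min(n,\epsilon^{-1/2})$ |
| $p$ an even integer | $1$ | $1$ |

The lower bounds need only logarithmic $d_i$, $s$ and bit length. They also bound the space of multi-pass streaming algorithms. The upper bounds hold more generally when $b$ is a sum of $s$ Kronecker products.

We also reduce the counting of orthogonal vectors to Kronecker product regression. Under the Orthogonal Vectors Hypothesis, no $\ell_1$ algorithm for two factors runs in time $n^{2-\Omega(1)}\operatorname{poly}(d,\log(1/\epsilon))$. A bound of the form $n^{3/2}\epsilon^{-c}\operatorname{poly}(d)$ must have $c\ge1/4$, and one of the form $(n+\epsilon^{-c})\operatorname{poly}(d)$ must have $c\ge1$.

The closest earlier results concern estimating a number. Li, Wang and Woodruff (2021) proved that a sketch estimating $\|Ax\|_p$ needs $\tilde\Omega(\epsilon^{-2})$ bits unless $p$ is an even integer. We use their Fourier estimate, and our one-round argument adapts theirs. Gopalan et al. (2025) studied the estimation of $\mathbb E f(u,v)$ when two players hold the distributions of $u$ and $v$. We use their spectral reduction from Gap-Hamming, and a $q$-player form of their debiasing protocol. Woodruff and Zhang (2018) had earlier seen that interaction helps for norms of matrix products. Sarlós et al. (2023) proved conditional quadratic time bounds for entrywise transformed matrix products.

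For finding a minimizer, Li, Lin and Woodruff (2023) proved bounds of order $\epsilon^{-2}$ for $p=1$ and $\epsilon^{-1}$ for $1<p\le2$, when the players hold arbitrary additive shares of the data. The table shows that those interactive bounds fail in our setting. To our knowledge, no bound polynomial in $1/\epsilon$ was known for interactive protocols with a public response.

Our main technical step is to pass from estimation to minimization without leaving the class of Kronecker products. This is not automatic. A solver never reports the value of the objective, and a penalty row added to one factor is multiplied by every row of the other factors. We make each factor invariant under a small group of signed permutations. This confines the optimum to a known line, and its position on that line reveals the hard quantity. Symmetrizing creates many unwanted terms, and we add a fixed offset that makes all of them smooth. Smooth terms can then be cancelled.

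### 1.2 Notation

We fix $q\ge2$ and $p\in[1,\infty)$, and all constants may depend on them. Here $n$ is the number of rows of one factor. For $\epsilon\in(0,1)$, a vector $\tilde x$ is an *$\epsilon$-solution* if $\|\mathcal A\tilde x-b\|_p\le(1+\epsilon)\min_x\|\mathcal Ax-b\|_p$. Throughout,
$$\eta=\epsilon\ \text{ if }p=1,\qquad \eta=\sqrt\epsilon\ \text{ if }p>1.$$
We write $\langle v_1,\dots,v_q\rangle=\sum_j\prod_iv_i(j)$ and $\chi_S(u)=\prod_{j\in S}u(j)$.

**Definition 1.1 (Protocol).** Player $i$ holds $A_i$ and vectors $b_{i,1},\dots,b_{i,s}\in\mathbb R^n$, with $\beta$-bit fixed-point entries. The response is $b=\sum_tb_{1,t}\otimes\cdots\otimes b_{q,t}$. The players share random bits and write on a common blackboard. Player 1 must output an $\epsilon$-solution with probability at least $2/3$. The *cost* is the worst-case number of bits written, and local computation is free. In a *one-round* protocol, each player writes one message without reading the blackboard.

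A public response with $s$ nonzero entries is a special case.

## 2 BACKGROUND: TOOLS FOR LOWER BOUNDS

**Theorem 2.1 (Gap-Hamming; Chakrabarti and Regev, 2012).** *Two players holding $y,z\in\{\pm1\}^M$ need $\Omega(M)$ bits of communication to distinguish $\langle y,z\rangle\ge\sqrt M$ from $\langle y,z\rangle\le-\sqrt M$ with probability $2/3$.*

**Lemma 2.2 (Li, Wang and Woodruff, 2021).** *Suppose $p$ is not an even integer and $D>2p$ is a multiple of 4. There is a number $\sigma$ with $|\sigma|=\Omega(2^{-D/2}/\sqrt D)$ such that, for all $v\in\{\pm1\}^D$ and all $S\subset[D]$ of size $D/2$,*
$$\mathbb E_{u\in\{\pm1\}^D}\big[\chi_S(u)\,|\langle u,v\rangle|^p\big]=\sigma\chi_S(v).$$

Appendix A.1 includes a short proof of the lemma.

The *Orthogonal Vectors Hypothesis* (OVH) says that for each $\xi>0$ there is a $C$ for which no randomized algorithm decides, in time $O(N^{2-\xi})$, whether two lists of $N$ vectors in $\{0,1\}^{C\log N}$ contain an orthogonal pair. We assume it only in Corollary 4.3 and the remark after it.

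## 3 FROM REGRESSION TO ESTIMATION

### 3.1 Symmetric Instances

Let $k=2^\ell$ and index the coordinates of $\mathbb R^k$ by $\mathbb F_2^\ell$. For $a,c\in\mathbb F_2^\ell$ define
$$(P_{a,c}v)(j)=(-1)^{c\cdot j}\,v(j+a).$$
These $k^2$ signed permutations are the real Pauli matrices. They satisfy $P_{a,c}^\top=\pm P_{a,c}$ and $P_{a,c}P_{a',c'}=\pm P_{a+a',c+c'}$. The *orbit* of $v$ is the $k^2\times k$ matrix with rows $P_{a,c}v$.

An instance is *symmetric* if each factor has the form $A_i=\begin{bmatrix}I_k\\B_i\end{bmatrix}$, where $B_i$ is a stack of orbits and zero rows, and the response is
$$x_0=\sum_je_j^{\otimes q}$$
on the rows of $I_k\otimes\cdots\otimes I_k$ and zero elsewhere. Thus $b$ is a fixed 0/1 vector with $k$ ones. The Gram matrix of the orbit of $v$ is $k\|v\|_2^2I_k$, so every factor has condition number one.

The objective splits as
$$\|\mathcal Ax-b\|_p^p=\|x-x_0\|_p^p+H(x),$$
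where $H$ collects all the other rows. A regression solver compares $h=H(x_0)$ with $k$.

**Lemma 3.1 (Comparison).** *There is a constant $C$ such that the following holds for $\eta\le1/C$. Let $\tilde x$ be an $\epsilon$-solution of a symmetric instance, and put $t=\langle\tilde x,x_0\rangle/k$. If $h\ge(1+C\eta)k$ then $t<1/2$. If $k\ge(1+C\eta)h$ then $t>1/2$.*

### 3.2 Encoding Measures

One orbit from each factor produces $k^{2q}$ terms of $h$. The next lemma arranges that only the terms we want can reach the singularity of $|\cdot|^p$ at zero.

**Lemma 3.2 (Offsets).** *For every $D\ge1$ there are a power of two $k=\Theta(D)$ and affine maps $v_1,\dots,v_q:[-1,1]^D\to\mathbb R^k$ with the following properties. The maps have integer coefficients of size $k^{O(1)}$, computable in time $k^{O(1)}$. Summing over all $q$-tuples of matrices $P_{a,c}$,*
$$\Psi(u_1,\dots,u_q):=k^{-q}\sum_{P_1,\dots,P_q}|\langle P_1v_1(u_1),\dots,P_qv_q(u_q)\rangle|^p$$
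*satisfies*
$$\Psi(u_1,\dots,u_q)=|\langle u_1,\dots,u_q\rangle|^p+\sum_\gamma\alpha_\gamma\big(1+\lambda_\gamma(u_1,\dots,u_q)\big)^p.\tag{1}$$
*The last sum has $k^q-1$ terms, with $1\le\alpha_\gamma\le k^{O(1)}$. Each $\lambda_\gamma$ is affine in each argument, and $|\lambda_\gamma|\le1/100$.*

For finitely supported signed measures $\mu_i$, let $\Psi(\mu)=\sum_u\Psi(u_1,\dots,u_q)\prod_i\mu_i(u_i)$. Algorithm 1 estimates this quantity when the $\mu_i$ are probability distributions.

> **Algorithm 1: Estimation by regression**
>
> 1. Set $\rho=k^{-C'}$ for a large constant $C'$. Each player $i\ge2$ forms $B_i$ from the orbits of the vectors $(\rho\mu_i(u))^{1/p}v_i(u)$.
> 2. For a trial value $\tau$, player 1 forms $B_1$ from the orbits of the vectors $(\tau\mu_1(u))^{1/p}v_1(u)$.
> 3. Player 1 bisects on $\tau$ to locate the point where $h=k$, using the solver and Lemma 3.1 for each comparison.
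> 4. Player 1 solves Equation (2) of Appendix A.2 for $\Psi(\mu)$.

**Lemma 3.3 (Reduction).** *Suppose player $i$ holds a signed measure $\mu_i$ with $\|\mu_i\|_1\le1$, supported on at most $N$ points of $[-1,1]^D$ with $\beta_0$-bit coordinates. Suppose a solver returns an $\epsilon$-solution with probability at least $2/3$. With $O(\log^2(k/(\eta\delta)))$ runs of the solver, player 1 can estimate $\Psi(\mu)$ to within $\eta k^{O(1)}$, with probability $1-\delta$.*

*Each run is on a symmetric instance with $k+k^2N$ rows per factor and entries of $O(\beta_0+\log(kN/\eta))$ bits. For $i\ge2$, the sequence of factors used by player $i$ depends only on $\mu_i$. Outside the runs, player $i$ sends one message of $O(\log(k/\eta))$ bits, which also depends only on $\mu_i$.*

The proofs for this section are in Appendix A.2.

## 4 LOWER BOUNDS FOR TENSOR PRODUCT REGRESSION

### 4.1 Communication and Space

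A measure on the hypercube whose Fourier transform lies on the middle level is nearly orthogonal to the smooth terms in (1). By Lemma 2.2, it still detects the first term. This leads to our main theorem.

**Theorem 4.1 (Main result).** *Fix $q\ge2$ and $p\ge1$, where $p$ is not an even integer. Let $L=\min(n,\eta^{-1})$ for general protocols, and $L=\min(n,\eta^{-2})$ for one-round protocols. If $L$ exceeds a constant, every protocol has cost at least*
$$L/\log^{O(1)}L.$$
*This holds on symmetric instances with $O(\log L)$ columns per factor and $O(\log L)$-bit entries, even if player 1 holds every factor except $A_2$.*

The proof is in Appendix A.3.

The two players can simulate a streaming algorithm that reads $A_2$ first, by exchanging its memory. So, up to logarithmic factors, one pass over the rows of the factors requires $\min(n,\eta^{-2})$ bits of space, and $r$ passes require $\min(n,\eta^{-1})/r$ bits. The theorem also applies to nonnegative $\ell_p$ regression, because the proof of Lemma 3.1 shows that symmetric instances have a nonnegative minimizer.

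### 4.2 Running Time

A finite difference of high order also cancels the smooth terms in (1). What remains detects whether an inner product vanishes.

**Theorem 4.2 (Counting by regression).** *Fix $q\ge2$, $\xi>0$, and a rational $p\ge1$ that is not an even integer. There is a constant $C$ with the following property. Given $q$ lists of $N$ vectors in $\{-W,\dots,W\}^D$, one can count the tuples with $\langle u_1,\dots,u_q\rangle=0$, with probability $2/3$, using $O(\log^2(2NDW))$ runs of a regression solver with*
$$\eta=N^{-q-\xi}(2DW)^{-C}.$$
*The instances are symmetric, with $O(D)$ columns and $O(ND^2)$ rows per factor and $O(\log(2NDW))$-bit entries. The remaining work takes time $N\operatorname{poly}(D,\log(2NW))$.*

**Corollary 4.3.** *Assume OVH, let $q=2$, and let $p$ be as in Theorem 4.2. If $a,c\ge0$ and $a+2c<2$, then no randomized algorithm finds $\epsilon$-solutions of symmetric instances in time*
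$$n^a\eta^{-c}\operatorname{poly}(d,\beta,\log(1/\epsilon)).$$
*The same holds for a finite sum of such bounds.*

Both proofs are in Appendix A.3.

Saha, Xu and Ye (2026) show under OVH that finding an orthogonal pair of integer vectors with $O(\log N)$-bit entries takes time $N^{2-o(1)}$ in every efficiently constructible dimension $D=\omega(1)$. By Theorem 4.2, the case $c=0$ of the corollary therefore holds already for factors with $O(D)$ columns, for any such $D$.

## 5 MATCHING PROTOCOLS

Let $\bar A_i=[A_i,b_{i,1},\dots,b_{i,s}]$. Every residual $\mathcal Ax-b$ equals $(\bar A_1\otimes\cdots\otimes\bar A_q)\bar x$, where $\bar x$ is a public affine function of $x$.

The players first post the Gram matrices $\bar A_i^\top\bar A_i$, which determine the least squares objective. If $\mathcal A=0$ or the least squares residual $r_0$ is zero, they are done. Otherwise the Gram matrices determine an affine parametrization $x(z)$, with $z\in\mathbb R^{d'}$ and $d'=\operatorname{rank}\mathcal A$, such that
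$$y(z):=\frac{\mathcal Ax(z)-b}{\|r_0\|_2}=y(0)+Uz$$
and $[y(0),U]$ has orthonormal columns. Put $F(z)=\|y(z)\|_p^p$, let $F^*$ be its minimum, and let $e(z)=F(z)-F^*$.

We sample rows by sensitivity, in the manner of Dasgupta et al. (2009). For $p>1$, the next lemma bounds the variance in terms of the excess cost, as in the Bernstein condition of statistical learning. Musco et al. (2022) obtain a related saving for $1<p<2$.

**Lemma 5.1 (Variance).** *Each player $i$ can compute from $\bar A_i$ a distribution $\pi_i$ on $[n]$ such that the following holds for $\pi=\pi_1\otimes\cdots\otimes\pi_q$ and some $\kappa=\operatorname{poly}(d,s)$. Let $e(z)\ge\epsilon F^*/2$ and $e(z')\le e(z)$, and write $y=y(z)$ and $y'=y(z')$. If*
$$|f_I|\le p\max(|y_I|,|y'_I|)^{p-1}\,|y_I-y'_I|\quad\text{for all }I\in[n]^q,$$
*then $\sum_If_I^2/\pi(I)=O(\kappa\,e(z)^2/\eta^2)$.*

In a *batch*, each player $i$ posts $m$ independent rows of $\bar A_i$ drawn from $\pi_i$, with their probabilities. Let $\hat\pi_i$ be the empirical distribution of these rows, and let $\hat\pi=\bigotimes_i\hat\pi_i$. Let $\hat\pi^{(i)}$ be $\hat\pi$ with its $i$th factor replaced by $\pi_i$. To estimate $\sum_If_I$, put $\phi=f/\pi$ and use
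$$\operatorname{Est}_1(f)=\hat\pi(\phi)\qquad\text{or}\qquad\operatorname{Est}_2(f)=\sum_{i=1}^q\hat\pi^{(i)}(\phi)-(q-1)\hat\pi(\phi).$$
In our uses, $f_I$ is determined by public data and the $q$ rows indexed by $I$. Hence anyone can compute $\operatorname{Est}_1$ from the blackboard, and player $i$ can compute $\hat\pi^{(i)}(\phi)$. For $q=2$, $\operatorname{Est}_2$ is the estimator of Gopalan et al. (2025).

**Lemma 5.2 (Estimators).** *For $j\in\{1,2\}$,*
$$\mathbb E\Big(\operatorname{Est}_j(f)-\sum_If_I\Big)^2=O(m^{-j})\sum_I\frac{f_I^2}{\pi(I)}.$$

> **Algorithm 2: Tensor product $\ell_p$ regression with $\operatorname{Est}_j$**
>
> 1. Post the Gram matrices. For a large constant $C$, set $T=\lceil Cd\log(2nd/\epsilon)\rceil$ and $m=\lceil(C\kappa Td/\eta^2)^{1/j}\rceil$. Post $T+1$ independent batches.
> 2. Let $\mathcal K_1\subset\mathbb R^{d'}$ be the ball of radius $2n^q$ about the origin.
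> 3. For $t=1,\dots,T$, let $z_t$ be the centroid of $\mathcal K_t$. Use batch $t$ to obtain an estimate $\hat g_t$ of the subgradient $g_t=\sum_Ip|y_I|^{p-1}\operatorname{sgn}(y_I)\nabla y_I$ at $z_t$. If $\hat g_t=0$, replace it by a fixed nonzero vector. Set $\mathcal K_{t+1}=\{z\in\mathcal K_t:\langle\hat g_t,z_t-z\rangle\ge0\}$.
> 4. Use the last batch to estimate $F(z_1),\dots,F(z_T)$. Return $x(z_t)$ for the smallest estimate.

**Theorem 5.3 (Matching protocols).** *Fix $q\ge2$ and $p\ge1$. For some $\Lambda=\operatorname{poly}(d,s,\beta,\log(n/\epsilon))$, the problem of Definition 1.1 has a one-round protocol of cost $\Lambda\min(n,\eta^{-2})$ and a general protocol of cost $\Lambda\min(n,\eta^{-1})$. If $p$ is an even integer, one round of cost $\operatorname{poly}(d,s,\beta,\log n)$ determines the objective exactly.*

The proofs for this section are in Appendix A.4.

## 6 CONCLUSION

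We determined the power of $1/\epsilon$ in the communication cost of Kronecker product $\ell_p$ regression with a sparse or low-rank response, for every fixed $p\ge1$ and $q\ge2$, with and without interaction. Unless $p$ is an even integer, polynomial dependence on $1/\epsilon$ is necessary, and interaction exactly halves the exponent. Under OVH, for two factors and rational $p$ of this kind, high accuracy costs essentially as much time as forming the product. We have not determined the optimal dependence on $d$, the number of rounds needed to reach the interactive bound, or the exact power of $1/\epsilon$ in the running time.

## A Missing Proofs

### A.1 The Fourier Estimate

**Proof of Lemma 2.2.** Multiplying $u$ coordinatewise by $v$ gives the identity, with $\sigma=\mathbb E[\chi_S(u)|\sum_ju(j)|^p]$. This number depends only on $|S|$.

Choose the integer $r\ge0$ with $2r<p<2r+2$. Let $G(t)$ be $\cos t$ minus its Taylor polynomial of degree $2r$. The function $G$ is even and has constant sign. It is $O(t^{2r+2})$ at zero and $O(t^{2r})$ at infinity. Therefore
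$$\int_0^\infty G(\omega t)\,\omega^{-1-p}\,d\omega=c_p|t|^p$$
for a finite $c_p\ne0$.

Polynomials of degree $2r<D/2$ are orthogonal to $\chi_S$. Also $\mathbb E[\chi_S(u)e^{\mathrm i\omega\sum_ju(j)}]=(\mathrm i\sin\omega\cos\omega)^{D/2}$, which is real because $D/2$ is even. Hence
$$|c_p\sigma|=2^{-D/2}\int_0^\infty\sin^{D/2}(2\omega)\,\omega^{-1-p}\,d\omega.$$
The integrand is nonnegative, and it is $\Omega(1)$ when $|\omega-\pi/4|\le1/(2\sqrt D)$. ∎

### A.2 Proofs for the Reduction

**Proof of Lemma 3.1.** Consider the operators $g=P_{a,c_1}\otimes\cdots\otimes P_{a,c_q}$ with $c_1+\dots+c_q=0$. Each is a signed permutation that fixes $x_0$. Multiplying $I_k$ or $B_i$ on the right by $P_{a,c}$ only permutes its rows and changes their signs. So the objective takes the same value at $gx$ as at $x$.

Averaging $g(e_{j_1}\otimes\cdots\otimes e_{j_q})$ over these operators gives $x_0/k$ if $j_1=\dots=j_q$, and zero otherwise. The average of $g\tilde x$ is therefore $tx_0$. By convexity,
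$$\|\mathcal A\tilde x-b\|_p^p\ge\Phi(t):=k|1-t|^p+h|t|^p,$$
and $\Phi(t)$ is the objective at $tx_0$. The same holds for every vector in place of $\tilde x$. Thus the optimum equals $\min\Phi$, which is attained in $[0,1]$, and $\Phi(t)\le(1+\epsilon)^p\min\Phi$.

Suppose $h\ge(1+C\eta)k$, and let $\theta=(h-k)/(h+k)\ge C\eta/3$. Then
$$\frac{\Phi((1-w)/2)}{\Phi(1/2)}=\frac{(1-\theta)|1+w|^p+(1+\theta)|1-w|^p}{2}.$$
This is convex in $w$ and has derivative $-p\theta<0$ at $w=0$. So $\Phi\ge\Phi(1/2)$ on $[1/2,\infty)$.

If $p=1$, the ratio at $w=1$ is $1-\theta$. If $p>1$, it is at most $1-p\theta w+O(w^2)$ for $0\le w\le1/2$, and taking $w$ to be a small multiple of $\theta$ gives $1-\Omega(\theta^2)$. In both cases $\Phi(1/2)>(1+\epsilon)^p\min\Phi$ when $C$ is large. Hence $t<1/2$. For the second claim, exchange $h$ with $k$ and $t$ with $1-t$. ∎

**Proof of Lemma 3.2.** Let $D'\in\{D,D+1\}$ be odd, and let $k$ be the least power of two greater than $qD'$. Split $\mathbb F_2^\ell$ into a set $J_0$ of size $D'$ and its complement $J$. Note that $|J|>k/2$. For $\gamma=(c,a_2,\dots,a_q)$ put
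$$f_\gamma(v_1,\dots,v_q)=\sum_j(-1)^{c\cdot j}v_1(j)\prod_{i\ge2}v_i(j+a_i).$$
Then $\langle P_{a_1,c_1}v_1,\dots,P_{a_q,c_q}v_q\rangle=\pm f_\gamma$ for $\gamma=(\sum_ic_i,\,a_2+a_1,\dots,a_q+a_1)$. Each $\gamma$ arises $k^q$ times, so $\Psi=\sum_\gamma|f_\gamma|^p$.

We construct integer vectors $w_1,\dots,w_q$, supported on $J$, such that $f_\gamma(w)=0$ exactly when $\gamma=0$. Take $w_i=\mathbf 1_J$ for $i\ge2$. Then $f_\gamma(w)=\langle w_1,g_\gamma\rangle$, where
$$g_\gamma(j)=(-1)^{c\cdot j}\prod_{i\ge2}\mathbf 1_J(j+a_i),\qquad j\in J.$$
The vector $g_0$ is constant. Every other $g_\gamma$ is nonconstant:

- If all $a_i=0$ and $c\ne0$, it takes both signs, since $|J|>k/2$.
- If some $a_i\ne0$, translation by $a_i$ is an involution without fixed points, so it cannot preserve the set $J_0$ of odd size. Hence $g_\gamma$ vanishes somewhere on $J$. It is also nonzero somewhere, because at most $qD'<k$ values of $j$ put one of $j,j+a_2,\dots,j+a_q$ in $J_0$.

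For $z\in\mathbb Z^J$ let $w_1=|J|z-(\sum_jz(j))\mathbf 1_J$. Then $f_0(w)=0$, and each of the other $k^q-1$ values $f_\gamma(w)$ is a nonzero linear form in $z$. Choose the coordinates of $z$ in order from $[k^q]$. Each form forbids at most one value, at the last coordinate on which it depends. So all the forms can be made nonzero, with $\|w_1\|_\infty\le k^{q+1}$.

Place $u\in[-1,1]^D$ on $D$ coordinates of $J_0$, and set
$$v_i(u)=Kw_i+u,\qquad K=100\cdot2^qk^{q+2}.$$
Since $J$ and $J_0$ are disjoint, $f_0(v_1(u_1),\dots,v_q(u_q))=K^qf_0(w)+\langle u_1,\dots,u_q\rangle=\langle u_1,\dots,u_q\rangle$.

For $\gamma\ne0$, expand $f_\gamma$ multilinearly. The leading term $K^qf_\gamma(w)$ has absolute value at least $K^q$. The other terms total at most $2^qk^{q+2}K^{q-1}=K^q/100$. Let $\lambda_\gamma$ be their sum divided by the leading term, and let $\alpha_\gamma=|K^qf_\gamma(w)|^p$. ∎

**Proof of Lemma 3.3.** Since $\Psi\le k^{O(1)}$, we may assume that $\eta$ is below a small constant. First let the $\mu_i$ be probability distributions, and follow Algorithm 1.

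*Computing $h$.* Put $\omega_i=k\,\mathbb E_{u\sim\mu_i}\|v_i(u)\|_p^p\le k^{O(1)}$. All columns of $B_i$ have the same norm: $\|B_ie_j\|_p^p=\nu_i$, where $\nu_1=\tau\omega_1$ and $\nu_i=\rho\omega_i$ for $i\ge2$. For $C'$ large, $\Pi:=\prod_{i\ge2}(1+\nu_i)\le3/2$.

Consider the rows of $\mathcal A$ that use $B_i$ for $i\in S$ and $I_k$ for $i\notin S$. If $S$ is a nonempty proper subset of $[q]$, they contribute $\sum_j\prod_{i\in S}\|B_ie_j\|_p^p=k\prod_{i\in S}\nu_i$ to $h$. If $S=[q]$, they contribute $\tau\rho^{q-1}k^q\Psi(\mu)$. Adding these gives
$$h=k(\Pi-1)+\tau Y,\qquad Y=k\omega_1\Big(\Pi-\prod_{i\ge2}\nu_i\Big)+\rho^{q-1}k^q\,\Psi(\mu).\tag{2}$$
By (1), $k^{-O(1)}\le Y\le k^{O(1)}$. The same bounds hold for $\tau^*=k(2-\Pi)/Y$, and
$$h/k-1=(2-\Pi)(\tau/\tau^*-1).$$

*Rounding.* We use only $\tau\le k^{O(1)}$. Round the scalar multiplying each orbit to $O(\log(kN/\eta))$ bits. The instance remains symmetric. Since $h$ is multilinear in the $p$th powers of these scalars, with coefficients at most $k^{O(1)}$, it changes by at most $\eta$.

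*Bisection.* By Lemma 3.1, an $\epsilon$-solution correctly compares $\tau$ with $\tau^*$ unless $\tau=(1\pm O(\eta))\tau^*$. Bisection thus keeps its lower endpoint below $(1+O(\eta))\tau^*$ and its upper endpoint above $(1-O(\eta))\tau^*$. After $O(\log(k/\eta))$ steps it gives $\tau^*$ with relative error $O(\eta)$.

Each player $i\ge2$ sends $\omega_i$ to $O(\log(k/\eta))$ bits. Player 1 then obtains $Y$, and by (2) also $\Psi(\mu)$, to within $\eta k^{O(1)}$. Deciding each comparison by a majority of $O(\log(k/(\eta\delta)))$ independent runs makes the failure probability at most $2^{-q}\delta$.

*Signed measures.* Split each $\mu_i$ into its positive and negative parts and normalize them, using an arbitrary point mass for an empty part. Run the procedure on all $2^q$ combinations in a fixed order. The players also send the masses of their parts, to $O(\log(k/\eta))$ bits. Multilinearity then gives $\Psi(\mu)$ with the stated error. ∎

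### A.3 Proofs of the Lower Bounds

**Proof of Theorem 4.1.** An $\epsilon$-solution remains one when $\epsilon$ increases. So we may take $\eta=1/L$ in the general case and $\eta=L^{-1/2}$ in the one-round case.

Let $D$ be the largest multiple of 4 with $2^DD^{C}\le L$, for a large constant $C$. Then $k+k^22^D\le n$, and we pad the factors with zero rows. Put $M=\binom D{D/2}$, so that $M\ge2^D/(D+1)\ge L/\log^{O(1)}L$.

Index $y\in\{\pm1\}^M$ by the subsets of $[D]$ of size $D/2$. On $\{\pm1\}^D$ define
$$g_y=M^{-1/2}\sum_Sy_S\chi_S,\qquad\mu_y=2^{-D}g_y.$$
Since $\mathbb E g_y^2=1$, we have $\|\mu_y\|_1\le1$. Player 2 uses $\mu_y$. Players $3,\dots,q$ use the point mass at the all-ones vector, so player 1 can simulate them.

Fix $v\in\{\pm1\}^D$ and expand each $(1+\lambda_\gamma)^p$ in (1) as a binomial series. The terms of order below $D/2$ are polynomials of degree below $D/2$ in player 2's argument, so they are orthogonal to $g_y$. The coefficients $\binom pj$ are bounded, so the remaining terms total $O(100^{-D/2})$. With Lemma 2.2, this gives
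$$\sum_u\mu_y(u)\,\Psi(v,u,\mathbf 1,\dots,\mathbf 1)=\sigma g_y(v)\pm D^{O(1)}10^{-D}.\tag{3}$$

*General protocols.* Player 1 holds $z\in\{\pm1\}^M$ and uses $\mu_z$. By (3) and Parseval's identity,
$$\Psi(\mu)=\sigma\langle y,z\rangle/M\pm D^{O(1)}10^{-D}.$$
Under the Gap-Hamming promise, the main term has absolute value at least $|\sigma|/\sqrt M=\Omega(2^{-D}/\sqrt D)$. Lemma 3.3 estimates $\Psi(\mu)$ to within $\eta D^{O(1)}\le2^{-D}D^{O(1)-C}$. For large $C$ and $D$, the estimate reveals the sign of $\langle y,z\rangle$. So $O(\log^2L)$ runs of the protocol and $O(\log L)$ further bits solve Gap-Hamming on $M$ bits. Theorem 2.1 gives the bound.

*One-round protocols.* Let $y$ be uniformly random. For each $v\in\{\pm1\}^D$, player 1 applies Lemma 3.3 with the point mass at $v$ and $\delta=2^{-D}/10$. Player 2's messages depend on neither $v$ nor $\tau$. One collection of $O(\log^2L)$ messages, together with $O(\log L)$ further bits, therefore serves every $v$.

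By (3) and a union bound, with probability $9/10$ player 1 obtains a function $\tilde g$ such that, for all $v$,
$$|\tilde g(v)-g_y(v)|\le\frac{D^{O(1)}(\eta+10^{-D})}{|\sigma|}\le\frac14.$$
Here we used $\eta\le2^{-D/2}D^{-C/2}$. By Parseval's identity, the signs of the middle-level Fourier coefficients of $\tilde g$ disagree with $y$ in at most $M/16$ places.

Fix the random bits so that this succeeds for $9/10$ of all $y$. A Hamming ball of radius $M/16$ has at most $2^{M/2}$ points. So player 2 has sent $\Omega(M)$ bits in total, which gives the bound. ∎

**Proof of Theorem 4.2.** Constants here may also depend on $\xi$. Assume that $W$ is a power of two, and divide all vectors by $W$. Every nonzero inner product then has absolute value at least $W^{-q}$.

Fix an integer $r\ge2p$ with $(r-p)\xi/p\ge q$, and let $c_j=(-1)^{r-j}\binom rj$. There is an integer $\theta$ with
$$c^*:=\sum_{j=0}^rc_j|\theta+j|^p\ne0.$$
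Otherwise $|j|^p$ would agree with a polynomial on all of $\mathbb Z$, which forces $p$ to be an even integer. Let $\zeta$ be the largest power of two that is at most $N^{-\xi/p}(2DW)^{-C_1}$, for a large constant $C_1$.

Work in dimension $D+1$. For $i\ge2$, let $\mu_i$ put mass $1/N$ on $(u,1)$ for each $u$ in list $i$. Let $\mu_1$ put mass $c_j/(2^rN)$ on $(u,\zeta(\theta+j))$, for each $u$ in the first list and each $0\le j\le r$.

Then $2^rN^q\Psi(\mu)$ is a sum, over the $N^q$ tuples, of $r$th differences of $\Psi$ with step $\zeta$ in the last coordinate of its first argument. For a smooth function, such a difference is at most $\zeta^r$ times the maximum of the $r$th derivative on the interval. For a tuple with inner product $t$, the terms of (1) therefore contribute as follows.

- If $t=0$, the first term contributes exactly $c^*\zeta^p$.
- If $t\ne0$, the first term contributes $O(\zeta^rW^{qr})$, since its argument stays at least $W^{-q}/2$ away from zero.
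- The other terms contribute at most $\zeta^rk^{O(1)}$, since each $\lambda_\gamma$ is affine in that coordinate and bounded by $1/100$ on $[-1,1]$.

If $Z$ is the number of orthogonal tuples, it follows that
$$\frac{2^rN^q\,\Psi(\mu)}{c^*\zeta^p}=Z\pm N^q\zeta^{r-p}W^{qr}k^{O(1)}=Z\pm\frac15$$
for large $C_1$. Lemma 3.3 estimates the left side to within $\eta N^q\zeta^{-p}k^{O(1)}$, which is at most $1/5$ for large $C$. Rounding to the nearest integer gives $Z$. The sizes of the instances and the number of runs are those of Lemma 3.3. ∎

**Proof of Corollary 4.3.** Apply Theorem 4.2 with $q=2$, $W=1$ and $D=O(\log N)$. Then $n=N^{1+o(1)}$ and $1/\eta=N^{2+\xi+o(1)}$, while $d$, $\beta$ and $\log(1/\epsilon)$ are polylogarithmic in $N$. The total time is $N^{1+o(1)}+N^{a+(2+\xi)c+o(1)}$. For small $\xi$ this contradicts OVH. One choice of $\xi$ works for finitely many pairs $(a,c)$. ∎

### A.4 Proofs for the Protocols

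**Proof of Lemma 5.1.** Let $s_i(j)$ be the maximum of $|w(j)|^p$ over vectors $w$ in the column space of $\bar A_i$ with $\|w\|_p\le1$. That space has dimension $r\le d_i+s$. It has an Auerbach basis $w_1,\dots,w_r$, meaning that $\|w_l\|_p=1$ and that every coefficient of a vector $w$ in this basis is at most $\|w\|_p$ in absolute value. Hence $s_i(j)\le r^{p-1}\sum_l|w_l(j)|^p$, and $\sum_js_i(j)\le r^p$.

Round each $s_i(j)$ up to a positive multiple of $1/n$. Let $\kappa_i\le r^p+1$ be the total, and divide by it to obtain $\pi_i$. Put $\kappa=\prod_i((d_i+s)^p+1)$.

Every mode-$i$ fiber of a residual lies in the column space of $\bar A_i$. Applying the definition of $s_i$ one mode at a time gives $|y_I|^p\le\kappa\,\pi(I)\|y\|_p^p$, and likewise for $y'$. Write $M_I=\max(|y_I|,|y_I'|)$. Since $F(z')\le F(z)$, we have $M_I^p\le\kappa\,\pi(I)F(z)$. Therefore
$$\sum_I\frac{f_I^2}{\pi(I)}\le p^2\kappa F(z)\,Q,\qquad Q=\sum_{I:M_I>0}M_I^{p-2}(y_I-y'_I)^2.$$
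Also $F(z)=F^*+e(z)\le3e(z)/\epsilon$.

If $p=1$, then $Q\le4\sum_IM_I\le8F(z)$. The bound is $O(\kappa e(z)^2/\epsilon^2)$, as required.

If $p>1$, then for all real $u,v$, not both zero,
$$\max(|u|,|v|)^{p-2}(u-v)^2\le C\Big(|u|^p+|v|^p-2\Big|\frac{u+v}2\Big|^p\Big).$$
To see this, use homogeneity and symmetry to assume $u=1$ and $v\in[-1,1)$. The bracket divided by $(1-v)^2$ is continuous and positive, and it tends to $p(p-1)/4$ as $v\to1$. Summing the inequality over $I$ gives
$$Q\le C\Big(F(z)+F(z')-2F\Big(\frac{z+z'}2\Big)\Big)\le C\big(e(z)+e(z')\big)\le2Ce(z).$$
The bound is $O(\kappa e(z)^2/\epsilon)$, as required. ∎

**Proof of Lemma 5.2.** We use the Hoeffding decomposition. For $S\subseteq[q]$, let $\Delta_S$ be the integral of $\phi$ against the product whose $i$th factor is $\hat\pi_i-\pi_i$ for $i\in S$ and $\pi_i$ otherwise. Then $\Delta_\emptyset=\sum_If_I$.

For any fixed function $\psi$ on $[n]$,
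$$\mathbb E\big[((\hat\pi_i-\pi_i)\psi)^2\big]\le\pi_i(\psi^2)/m\qquad\text{and}\qquad(\pi_i\psi)^2\le\pi_i(\psi^2).$$
The players sample independently, so applying these bounds one mode at a time gives $\mathbb E\Delta_S^2\le m^{-|S|}\pi(\phi^2)$. Here $\pi(\phi^2)=\sum_If_I^2/\pi(I)$.

Now $\hat\pi(\phi)=\sum_S\Delta_S$ and $\hat\pi^{(i)}(\phi)=\sum_{S\not\ni i}\Delta_S$. Hence
$$\operatorname{Est}_1(f)=\sum_S\Delta_S,\qquad\operatorname{Est}_2(f)=\sum_S(1-|S|)\Delta_S.$$
The error of $\operatorname{Est}_j$ thus involves only sets with $|S|\ge j$, and the triangle inequality in $L_2$ completes the proof. ∎

**Proof of Theorem 5.3.** We analyze Algorithm 2.

*A good simplex.* On $\mathbb R^{n^q}$, the $\ell_p$ and $\ell_2$ norms differ by a factor of at most $n^{q/2}$. Since $\|y(z)\|_2^2=1+\|z\|_2^2$, we get $F^*\ge n^{-pq/2}$, and a minimizer $z^*$ has $\|z^*\|_2\le n^q$. Let $\Sigma$ be the simplex with vertices $z^*$ and $z^*+c\epsilon n^{-q}e_l$, for $l\in[d']$. For a small constant $c$, we have $\Sigma\subset\mathcal K_1$, and every vertex $z'$ has $e(z')\le\epsilon F^*/4$.

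*Some iterate is good.* Condition on the batches before $t$, and suppose $e(z_t)>\epsilon F^*/2$. For each vertex $z'$, convexity gives
$$\langle g_t,z_t-z'\rangle\ge e(z_t)-e(z')\ge e(z_t)/2.$$
The left side is $\sum_If_I$ for $f_I=p|y_I|^{p-1}\operatorname{sgn}(y_I)(y_I-y'_I)$, and Lemma 5.1 applies to this $f$. The estimators are linear in $f$. By Lemma 5.2 and Chebyshev's inequality,
$$\langle\hat g_t,z_t-z'\rangle\ge e(z_t)/4$$
except with probability $O(\kappa/(m^j\eta^2))=O(1/(CTd))$.

Take a union bound over all iterations and vertices. With probability $9/10$, every cut made at a point with $e(z_t)>\epsilon F^*/2$ keeps all of $\Sigma$. A cut through the centroid of a convex body removes at least a $1/\mathrm e$ fraction of its volume (Grünbaum, 1960). By the choice of $T$, the body $\mathcal K_{T+1}$ has smaller volume than $\Sigma$. So some iterate has excess at most $\epsilon F^*/2$.

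*The selected iterate is good.* Condition on the first $T$ batches, and let $z'$ be such an iterate. Consider any $z_t$ with $e(z_t)>\epsilon F^*$. Then $F(z_t)-F(z')\ge e(z_t)/2$, and Lemma 5.1 applies to $f_I=|y_I|^p-|y'_I|^p$. As before, with probability $9/10$ every such difference is estimated to be at least $e(z_t)/4$. Then no such $z_t$ is selected, and the output is an $\epsilon$-solution.

*Cost.* A Gram matrix, or a sampled row with its probability, is described exactly by $\operatorname{poly}(d,s,\beta,\log n)$ bits. For $j=1$ nothing else is posted, so the protocol has one round and costs $\Lambda\eta^{-2}$.

For $j=2$ the batches cost $\Lambda\eta^{-1}$. Each player also posts $O(Td)$ numbers $\hat\pi^{(i)}(\phi)$, each of size at most $(n\kappa)^{O(1)}$. All the comparisons above hold with margin at least $\epsilon n^{-pq/2}/8$, and $\|z_t-z'\|_2\le4n^q$. Rounding these numbers to $O(\log(n\kappa/\epsilon))$ bits therefore preserves the sign of every comparison.

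Alternatively, the players can post their entire inputs at cost $\Lambda n$.

*Even $p$.* We use moment tensors, as Li, Wang and Woodruff (2021) do for a single matrix. Player $i$ posts $G_i=\sum_j(\bar A_i)_{j,*}^{\otimes p}$, which has $(d_i+s)^p$ entries of $O(\beta+\log n)$ bits. After reordering the tensor modes,
$$\|\mathcal Ax-b\|_p^p=\langle G_1\otimes\cdots\otimes G_q,\ \bar x^{\otimes p}\rangle$$
for every $x$. ∎
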